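# A Short Proof of the Accuracy and Complexity of E-CPCA over Time-varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

Abstract— **E-CPCA, due to He, He, Chen and Guan, minimizes the average of $N$ univariate Lipschitz functions on a compact interval over a $B$-strongly-connected directed network. This paper gives an elementary proof that every agent finds the optimal value within $\epsilon$, using $\mathcal{O}(m)$ function values and $\mathcal{O}(N^{NB}\log(m/\epsilon))$ communication rounds, where $m$ is the largest degree of a local polynomial proxy. A single inequality yields the correctness of the stopping test, its termination and its rate. The required facts on interpolation and sums of squares are also proved. Two conditions that the original analysis takes for granted are made explicit: i) the local proxies meet their prescribed tolerance, and ii) each period of the stopping test contains $N-1$ connectivity blocks. Examples show that neither can be dropped.**

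## I. Introduction

In distributed optimization, agents that talk only to their neighbors minimize the average of their private objectives. For univariate objectives, the global minimum can be approached even without convexity. The agents replace their objectives by polynomials, average the coefficients, and minimize the resulting polynomial locally. He, He, Chen and Guan introduced this scheme in [2] and adapted it to time-varying digraphs in [1], under the name E-CPCA.

Their main result is the accuracy guarantee [1, Theorem 4], together with the complexity bound [1, Theorem 5]. The proofs of the former and of its stopping lemma are omitted there. The analysis draws on four outside results: the convergence rate of push-sum [5], [7], the validity of max/min stopping [9], the convergence of Chebyshev interpolants [13], and the Markov–Lukács theorem [14].

The first two are usually established separately. The rate is derived from the ergodicity of matrix products and a uniform lower bound on the push-sum weights [6], or by passing to a row-stochastic iteration [8]. For stopping, one proves that the extreme ratios are monotone [10], or that their convex hulls are nested [11]. A convergence theorem is then imported to locate the average and to obtain termination.

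We avoid this division by following the slack between each agent's state and the current maximum. The contributions are as follows.

1) One inequality for this slack (Lemma 4) replaces the rate theorem, the monotonicity lemmas and the limit argument. It needs no ergodic theorem and no uniform lower bound on the weights.
2) We deduce both theorems of [1], with explicit constants, and prove every lemma used. As in [1], the semidefinite program (SDP) solver is a primitive of the algorithm.
3) We show that [1, Theorem 4] is false if its pseudocode and assumptions are read literally. The sampled error test need not deliver the proxy tolerance prescribed in [1, (6)], and max/min consensus need not finish within a period. We prove the theorem with these two intended properties as hypotheses. The first can be enforced when Lipschitz constants are known, and the second by doubling the period.

The closest earlier arguments are [11, Theorem III.2], which uses the nonnegativity of the same slack, and [12], which shifts an extreme ratio to zero and follows mass from the heaviest node. The step added here is to use the conserved *total* slack in a classical Doeblin-type estimate. The authors of [1] study related algorithms in [3], [4]. We could not consult those two texts, so our comparison is with [1] and the proofs cited above.

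Notations. Superscripts denote time, $i,j$ denote agents, and $v(k)$ is the $k$-th coordinate of a vector $v$. Inequalities between vectors are coordinatewise. We write $\|\cdot\|_\infty$ for the maximum norm of a vector or a function, and $\ln^+z=\ln\max\{1,z\}$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, seek the value

$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad X=\bigcap_{i=1}^NX_i\neq\emptyset. \tag{1}$$

In round $t=0,1,\dots$, messages travel along the edges of a digraph $\mathcal G^t=(\mathcal V,\mathcal E^t)$ that contains all self-loops. Given positive integers $B$ and $U$, we call the rounds in $[kB,(k+1)B)$ a *block*, and those in $[lU,(l+1)U)$ *period* $l$.

**Assumption 1.** *The objectives $f_i:X_i\to\mathbb R$ are Lipschitz.*

**Assumption 2.** *The sets $X_i=[a_i,b_i]$ are compact intervals.*

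**Assumption 3.** *The union of the graphs in each block is strongly connected.*

**Assumption 4.** *The agents share an integer $U=\mathcal O((N-1)B)$ such that each period contains $N-1$ consecutive blocks.*

In [1], $U$ is only required to be an upper bound on $(N-1)B$ of the same order. Such a bound satisfies Assumption 4 if it is a multiple of $B$ or is at least $NB-1$. Twice the bound therefore always qualifies, so the agents need no additional knowledge.

### B. Preliminaries

The three facts below are classical in substance. We include their proofs so that nothing is left to a citation.

• *Consensus:* Let $d_j^t$ be the out-degree of $j$ in $\mathcal G^t$. Set $A^t_{ij}=1/d_j^t$ if $(j,i)\in\mathcal E^t$, and $A^t_{ij}=0$ otherwise. The columns of $A^t$ sum to one. Put

$$\eta=N^{-(N-1)B}.$$

**Lemma 1.** *Under Assumption 3, if $[\sigma,\tau)$ consists of $N-1$ blocks, then every entry of $A^{\tau-1}\cdots A^\sigma$ is at least $\eta$. In these rounds, a chain of messages leads from every agent to every other.*

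*Proof.* Consider the set of agents reached from $j$ since time $\sigma$. By the self-loops it never shrinks. By Assumption 3 it grows in each block until it equals $\mathcal V$. So a chain leads from $j$ to any $i$. This chain contributes to the $(i,j)$ entry a product of $(N-1)B$ weights, each at least $1/N$. □

Consequently, under Assumption 4, agents that repeatedly take the maximum (or minimum) of the values they receive all hold the global maximum (or minimum) after one period.

• *Chebyshev Polynomial Approximation:* Define $T_j(\cos\theta)=\cos j\theta$ and $S_n=\{\cos(k\pi/n):0\le k\le n\}$. The interpolant of $g$ on $S_n$ is $I_ng=\sum_{j=0}^nc_jT_j$, where

$$c_j=\frac{2w_j}{n}\sum_{k=0}^nw_k\,g\Big(\cos\frac{k\pi}n\Big)\cos\frac{jk\pi}n, \tag{2}$$

$w_0=w_n=1/2$, and $w_k=1$ otherwise. In particular, $|c_j|\le2\|g\|_\infty$. The next proof bounds the derivative of the interpolant in $L^2$, a device familiar from spectral methods [15].

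**Lemma 2.** *If $g$ is $L$-Lipschitz on $[-1,1]$ and $n\ge2$, then $\|g-I_ng\|_\infty\le5L/\sqrt n$.*

*Proof.* Let $h=\pi/n$ and $q(\theta)=\sum_jc_j\cos j\theta$. At the nodes $kh$, the function $q$ agrees with the $L$-Lipschitz function $g(\cos\theta)$. With $\phi_k=(k+\frac12)h$, the $n$ numbers

$$q(kh)-q((k+1)h)=\sum_{j=1}^n2c_j\sin\frac{jh}2\,\sin j\phi_k,\qquad 0\le k<n,$$

are thus at most $Lh$ in absolute value. The vectors $(\sin j\phi_k)_k$, $1\le j\le n$, are orthogonal with squared length at least $n/2$. Indeed, $\sum_k\cos r\phi_k$ equals $0$ for integers $0<r<2n$, and $-n$ for $r=2n$. Summing squares and using $\sin(jh/2)\ge j/n$ gives $\frac2n\sum_jj^2c_j^2\le nL^2h^2$. Hence

$$\int_0^\pi q'(\theta)^2\,d\theta=\frac\pi2\sum_jj^2c_j^2\le\frac{\pi^3L^2}4 .$$

Each $\theta\in[0,\pi]$ is within $h/2$ of a node. By the Cauchy–Schwarz inequality,

$$|g(\cos\theta)-q(\theta)|\le\frac{Lh}2+\sqrt{\frac h2\cdot\frac{\pi^3L^2}4}=\frac{\pi L}{2n}+\frac{\pi^2L}{\sqrt{8n}}\le\frac{5L}{\sqrt n}.\qquad\square$$

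• *Sums of Squares:* The following is the sum-of-squares (SOS) form of the Markov–Lukács theorem. Subtracting a minorant and dividing out a root, as we do, is a known device; see, e.g., [16].

**Lemma 3.** *A polynomial $g$ of degree at most $m$ is nonnegative on $[-1,1]$ if and only if*

$$g=\begin{cases}\sigma_0+(1-x^2)\sigma_1,&m\text{ even},\\(1+x)\sigma_0+(1-x)\sigma_1,&m\text{ odd},\end{cases} \tag{3}$$

*where $\sigma_0,\sigma_1$ are SOS and both summands have degree at most $m$.*

*Proof.* Sufficiency is clear. Call $(1+x)^\alpha(1-x)^\beta h(x)^2$, with $\alpha,\beta\in\{0,1\}$ and $h$ a polynomial, a *term*. A term multiplied by $1\pm x$ or by a square is again a term.

We show by induction on the degree that a nonnegative $g$ is a sum of terms of degree at most $\deg g$. This is clear for constants. Otherwise, let $x_0$ minimize $g$ on $[-1,1]$, and write $g=g(x_0)+wg_1$. Here $w=1\mp x$ if $x_0=\pm1$, and $w=(x-x_0)^2$ if $x_0$ is interior, since then $g'(x_0)=0$. The polynomial $g_1$ is nonnegative on $[-1,1]$ and has degree $\deg g-\deg w$, so the induction hypothesis applies to it.

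A term for which $\alpha+\beta$ and $m$ differ in parity has degree less than $m$. Multiplying it by $1=\frac{1+x}2+\frac{1-x}2$ splits it into two terms of the right parity. Collecting terms gives (3). □

## III. Algorithmic Framework

This section recalls E-CPCA for a tolerance $\epsilon>0$.¹ In period $0$, the agents find the endpoints $\max_ia_i$ and $\min_ib_i$ of $X$. They then compose their objectives with the affine map of $[-1,1]$ onto $X$. We may therefore take $X=[-1,1]$.

¹We correct three misprints in [1]: the weights use the sender's out-degree, the right endpoint of $X$ is a minimum, and the two end coefficients in (2) are halved.

### A. Construction of Local Chebyshev Proxies

Agent $i$ is to produce a proxy $p_i=I_{m_i}f_i$ such that

$$\|f_i-p_i\|_\infty\le\epsilon/3. \tag{4}$$

This is requirement (6) of [1]. The agent tries $m_i=2,4,8,\dots$ in turn. The *sampled rule* of [1] accepts $m_i$ once the error on $S_{2m_i}\setminus S_{m_i}$ is at most $\epsilon/3$. An agent that knows a Lipschitz constant $L_i$ of its rescaled objective may instead use the *certified rule*, which accepts once $m_i\ge(15L_i/\epsilon)^2$. Our analysis covers both.

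Let $m=\max_im_i$. We identify a polynomial with its vector of Chebyshev coefficients, reading missing coordinates as zero, and put $\bar p=\frac1N\sum_ip_i$.

### B. Consensus-based Information Dissemination

From $x_i^U=p_i$ and $y_i^U=1$, the agents run push-sum:

$$x_i^{t+1}=\sum_jA^t_{ij}x_j^t,\qquad y_i^{t+1}=\sum_jA^t_{ij}y_j^t,\qquad p_i^t=x_i^t/y_i^t.$$

Since $A^t$ has unit column sums and a positive diagonal,

$$\sum_ix_i^t=N\bar p,\qquad\sum_iy_i^t=N,\qquad0<y_i^t\le N. \tag{5}$$

In each period $l\ge1$, they also run coordinatewise max/min consensus on the vectors $p_i^{lU}$. By Lemma 1, at time $(l+1)U$ every agent knows $m$, from the lengths of the vectors, and also

$$D_l=\max_{i,j}\|p_i^{lU}-p_j^{lU}\|_\infty.$$

All agents stop at time $K=(l+1)U$ for the first $l$ such that

$$D_l\le\delta\triangleq\frac{\epsilon}{3(m+1)}. \tag{6}$$

### C. Polynomial Optimization by Solving SDPs

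Agent $i$ maximizes $\gamma$ subject to $p_i^K-\gamma$ having the form (3). Writing $\sigma_0$ and $\sigma_1$ with positive semidefinite Gram matrices in the Chebyshev basis makes this an SDP. The solver returns a number $f_e^*$ within $\epsilon/3$ of its optimal value.

## IV. Performance Analysis of E-CPCA

### A. Accuracy

The key lemma says that the range of the ratios contains the average and shrinks toward it in every period.

**Lemma 4.** *Let Assumptions 3 and 4 hold. Fix $l\ge1$ and a coordinate $k$. Put $M=\max_ip_i^{lU}(k)$, $\mu=\min_ip_i^{lU}(k)$ and $z=\bar p(k)$. Then $\mu\le z\le M$, and for every agent $i$,*

$$\mu+\eta(z-\mu)\le p_i^{(l+1)U}(k)\le M-\eta(M-z). \tag{7}$$

*Proof.* The slack $u_i^t=My_i^t-x_i^t(k)$ satisfies $u^{lU}\ge0$ and $u^{t+1}=A^tu^t$, so it stays nonnegative. By (5) its total is $N(M-z)$, whence $z\le M$. Let $[\sigma,\tau)$ consist of $N-1$ blocks inside period $l$. By Lemma 1 and (5),

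$$u_i^\tau\ \ge\ \eta\sum_ju_j^\sigma\ =\ \eta N(M-z)\ \ge\ \eta(M-z)\,y_i^\tau. \tag{8}$$

The vectors $u$ and $y$ evolve by the same nonnegative matrices, so $u^t\ge\eta(M-z)y^t$ still holds at $t=(l+1)U$. Dividing by $y_i^t$ gives the upper bound in (7). Replacing $x$ by $-x$ gives $\mu\le z$ and the lower bound. □

We can now prove the accuracy theorem [1, Theorem 4].

**Theorem 1.** *Under Assumptions 1–4, E-CPCA terminates with either rule, and the output of every agent satisfies*

$$|f_e^*-f^*|\le\frac1N\sum_{j=1}^N\|f_j-p_j\|_\infty+\frac{2\epsilon}3. \tag{9}$$

*In particular, $|f_e^*-f^*|\le\epsilon$ whenever the proxies satisfy (4), as they always do under the certified rule.*

*Proof.* By Lemma 2, either rule accepts a finite degree, and the certified rule ensures (4). The interval in (7) has length $(1-\eta)(M-\mu)$, so

$$D_{l+1}\le(1-\eta)D_l. \tag{10}$$

Hence (6) is eventually met. At that point, Lemma 4 places both $p_i^K(k)$ and $\bar p(k)$ in the interval $[\mu,M]$, whose length is at most $\delta$. Since $|T_k|\le1$ on $X$, for every $x\in X$ we have

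$$|p_i^K(x)-f(x)|\le(m+1)\delta+|\bar p(x)-f(x)|\le\frac\epsilon3+\frac1N\sum_j\|f_j-p_j\|_\infty\triangleq E.$$

Taking minima in $f-E\le p_i^K\le f+E$ gives $|\min_Xp_i^K-f^*|\le E$. By Lemma 3, $\min_Xp_i^K$ is the optimal value of the SDP. The solver adds an error of at most $\epsilon/3$, which proves (9). □

### B. Complexity

The same estimate gives the complexity theorem [1, Theorem 5]. Let $F=\max_i\max_X|f_i|$.

**Theorem 2.** *Under Assumptions 1–4 and with either rule, each agent uses at most $2m+1$ function values and no gradients. The total number of communication rounds satisfies*

$$K\le U\left(3+N^{(N-1)B}\ln^+\frac{12F(m+1)}\epsilon\right). \tag{11}$$

*For $\epsilon\le1$ this is $\mathcal O\big(N^{NB}\log\frac m\epsilon\big)$, with a constant depending only on $F$ and the constant in Assumption 4.*

*Proof.* The grids are nested, so all queries of agent $i$ lie in $S_{2m_i}$, which has $2m_i+1$ points. By (2), $D_1\le4F$. By (10), $D_l\le4Fe^{-\eta(l-1)}$. Thus (6) holds for some $l\le1+\lceil\eta^{-1}\ln^+(4F/\delta)\rceil$, and $K=(l+1)U$ gives (11). Finally, $(N-1)B\le N^B$ by Bernoulli's inequality, so $UN^{(N-1)B}=\mathcal O(N^{NB})$. □

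**Remark 1.** *Lemma 2 is chosen for its short proof, and the certified degree is conservative. Sharper interpolation bounds [13] can be substituted without changing Section IV. The degrees selected by the sampled rule are unaffected by this choice.*

Table I shows what replaces each ingredient of the original analysis.

TABLE I
Ingredients of the Analysis

| Step | Basis in [1] | Basis here |
|---|---|---|
| Valid stopping test | Lemma with proof omitted; [9] | Inequality (8) |
| Termination and rate | Push-sum rate theory [7] | Inequality (8) |
| Convergence of proxies | Cited from [13] | Orthogonality and Cauchy–Schwarz |
| Exactness of the SDP | Cited from [14] | Induction on the degree |

## V. Examples

Two examples show that the conditions made explicit above cannot be removed. Both satisfy Assumptions 1–4 as printed in [1].

*The sampled rule does not imply (4).* Let every $f_i(x)$ equal $-6\epsilon\operatorname{dist}(x,S_4)$ on $[-1,1]$. The sampled rule accepts $m_i=2$ and $p_i=0$, so $|f_e^*|\le\epsilon/3$. However, $f^*=-3\epsilon/\sqrt2<-2\epsilon$.

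No deterministic method based on finitely many function values avoids this under Assumption 1 alone. Run it on the zero objectives, and let $S$ be a nonempty finite set containing all its queries. It returns the same answer for the objectives $-c\operatorname{dist}(x,S)$, whose minimum tends to $-\infty$ as $c\to\infty$.

*The bound $U\ge(N-1)B$ does not suffice.* Take $N=2$, $B=5$, $U=7$, $f_1\equiv0$, $f_2\equiv1$ and $\epsilon=1/100$. Besides the self-loops, let the edge $(1,2)$ occur in rounds $0$ and $5$, the edge $(2,1)$ in rounds $1$ and $6$, and both in all rounds $t\ge14$. Assumption 3 holds and the proxies are exact, but no message is exchanged in rounds $7,\dots,13$.

At time $14$, each agent therefore finds its maximum equal to its minimum and stops. Agent 2 holds the constant $1$, whereas $f^*=1/2$. If push-sum is started at time $0$ instead of $U$, agent 2 stops with the constant $6/11$, and its error again exceeds $\epsilon$.

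## VI. Conclusion

We have proved the accuracy and complexity guarantees of E-CPCA from first principles, for proxies that meet their tolerance and periods that contain $N-1$ blocks. The slack to the maximum ratio is a nonnegative conserved mass, and each period gives every agent a fixed share of it. This one fact validates the stopping test and bounds the stopping time. Whether the factor $N^{NB}$ can be improved is not addressed here.
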